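# Sharp Stability and Generalization Rates for Distributed SGDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed-SGDA covers the local and decentralized versions of stochastic gradient descent ascent. For strongly-convex-strongly-concave (SC-SC) losses with condition number $\kappa$, and $m$ agents holding $n$ samples each, Zhu et al. (2024) bound its strong primal-dual generalization gap by order $\kappa/n$ plus a network term. We determine the exact statistical rate. With $N=mn$, the worst-case strong primal-dual population risk at convergence is, up to universal constants,
$$\frac{G^2}{\mu}\Big(\frac1N+\min\Big\{\frac{\kappa^2}{N^2},\frac1{N^{2/3}}\Big\}\Big),$$
where $G$ is the Lipschitz constant and $\mu$ the curvature. The rate is the same for every mixing matrix with a spectral gap and every number of local steps. Conditioning therefore has no statistical cost while $\kappa\le\sqrt N$, and its cost stops growing at $\kappa=N^{2/3}$. To our knowledge, the upper and lower bounds are new even for a single agent and for the exact empirical saddle point. We also give finite-time guarantees, stability bounds with no network term, and a strong primal-dual bound of order $N^{-1/2}$ for convex-concave (C-C) losses.

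## 1 Introduction

**Table 1.** Orders of the bounds, with $T$ rounds, $K$ local steps and $N=mn$. PD stands for primal-dual and $c_\lambda$ depends on the topology. Dependence on $\kappa$ is displayed for the strong risk, and other problem constants are suppressed. Row 2 assumes that no projection is needed.

| Case | Measure | Zhu et al. (2024) | This paper |
|---|---|---|---|
| SC-SC | Stability, one sample changed per agent | $\frac1n+c_\lambda\frac{\sqrt K}{T}$ | $\frac1n$ (Thm. 2) |
| SC-SC | Weak PD risk | $\frac1n+\frac1{\sqrt{TK}}+c_\lambda\frac{\sqrt K\ln T}{T}$ | $\frac1N+\frac1{mTK}+\frac1{(1-\lambda)^2T^2}$ (Thm. 3) |
| SC-SC | Strong PD risk, statistical term | $\frac\kappa n$ | $\frac1N+\min\{\frac{\kappa^2}{N^2},N^{-2/3}\}$ (Thm. 3) |
| SC-SC | Lower bound for that term | none | matching (Thm. 4) |
| C-C | Strong PD risk | none | $N^{-1/2}$ (Thm. 5) |

Robust training, AUC maximization and adversarial learning all lead to saddle point problems, often with data spread over many machines. If agent $i$ draws from a distribution $\mathcal D_i$, the target is
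$$\min_{x\in\Theta_x}\max_{y\in\Theta_y}F(x,y):=\frac1m\sum_{i=1}^m\mathbb E_{\xi\sim\mathcal D_i}f_i(x,y;\xi).\tag{1}$$
Training sees only a dataset $\mathcal S$ of independent samples $\xi_{i,l}\sim\mathcal D_i$, and solves
$$\min_{x\in\Theta_x}\max_{y\in\Theta_y}F_{\mathcal S}(x,y):=\frac1{mn}\sum_{i=1}^m\sum_{l=1}^nf_i(x,y;\xi_{i,l}).\tag{2}$$

Zhu et al. (2024) compare (1) and (2) through algorithmic stability. Their SC-SC bounds do not improve with the number of agents, and they deteriorate with sparser graphs and more local steps. When the opponent may react to the trained model (the *strong* PD risk), the bounds are also multiplied by $\kappa$. This last factor already appears in the single-agent theory (Zhang et al., 2021; Lei et al., 2021). We ask:

> ***Which of these losses are real, and what is the exact statistical rate of Distributed-SGDA?***

**Contribution.**

- *New connections between stability and generalization.* We prove two bounds on the strong PD risk of a stable algorithm. One needs no smoothness. In the other, smoothness enters only through a term quadratic in the stability.
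- *Upper bounds.* Distributed-SGDA has stability $O(G/(\mu N))$ whatever the graph and the number of local steps. The rate in the abstract follows, with an explicit optimization error.
- *A matching lower bound.* For every $N$ and $\kappa$ we construct a problem attaining that rate. In particular, the empirical saddle point of a Lipschitz SC-SC problem can have strong PD risk of order $N^{-2/3}$ instead of $N^{-1}$.

## 2 Related Work

**Distributed Minimax Optimization.** Convergence of local and decentralized minimax methods is studied by Deng and Mahdavi (2021), Sharma et al. (2022) and Beznosikov et al. (2022). Our optimization estimate uses standard tools from distributed optimization: a consensus recursion (Koloskova et al., 2020) and quadratically weighted averaging (Stich, 2019). With a fresh sample at each step, the duality gap decays as $N^{-1/2}$ for C-C losses (Nemirovski et al., 2009). For SC-SC losses it decays as $N^{-1}$ up to logarithms, without smoothness (Yan et al., 2020). These population guarantees do not cover repeated passes over a dataset.

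**Generalization for Minimax Optimization.** Zhang et al. (2021) bound the strong PD risk of the empirical saddle point by $O(\kappa G^2/(\mu N))$. Lei et al. (2021) show that stability $\epsilon$ gives a strong gap of $O(\kappa G\epsilon)$, and Zhu et al. (2023, 2024) carry this to networks. Ozdaglar et al. (2022) obtain a $\sqrt\epsilon$ bound for smooth nonconvex-concave losses by comparing with a stable approximate maximizer. We borrow that idea, but build the maximizer by a proximal step in the *other* variable, which removes smoothness. Bassily et al. (2023) reach a nearly optimal C-C strong gap with a different algorithm, recursive regularization. More recently, Zeng et al. (2026) treat the weak risk of biased SGDA. Wang et al. (2026) treat decentralized SGDA under Markov sampling, with a consensus term in the stability bound.

**Stability for Minimization.** Graph-independent stability of decentralized SGD is due to Richards and Rebeschini (2020) and Le Bars et al. (2024). Theorem 2 adapts their argument to saddle operators with local steps. Lemma 2 is a version of the gradient generalization bound of Lei (2023), based on the decomposition of Bousquet et al. (2020). B. Zhu et al. (2024) and Nguyen-Cung and Nguyen (2026) refine such bounds and apply them to excess risk in minimization. Our lower bound uses coordinates indexed by sets of samples, in the spirit of Shalev-Shwartz et al. (2010), and a bidiagonal coupling reminiscent of the worst-case chain of Nesterov (2004).

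## 3 Problem Formulation

### 3.1 Distributed-SGDA Framework

Write $z=(x,y)$, and let $\Theta=\Theta_x\times\Theta_y$ be a compact convex subset of a Euclidean space, with diameter $D$ and projection $\Pi$. Put $g_i=(\nabla_xf_i,-\nabla_yf_i)$ and $J=TK$.

**Algorithm $\mathcal A(T,K,W)$.** All agents start from a fixed point $z^1\in\Theta$. For $s=1,\dots,J$:

1. *Local update.* Agent $i$ draws $j_s(i)$ uniformly from $\{1,\dots,n\}$, independently of everything else, and computes $\hat z_i=\Pi\big(z_i^s-\eta_sg_i(z_i^s;\xi_{i,j_s(i)})\big)$.
2. *Global communication.* If $K$ divides $s$, then $z_i^{s+1}=\sum_hW_{ih}\hat z_h$. Otherwise $z_i^{s+1}=\hat z_i$.

Let $\bar z^s=\frac1m\sum_iz_i^s$. The output is $\tilde z=\sum_{s=1}^Jw_s\bar z^s$, for deterministic weights $w_s\ge0$ summing to one.

**Assumption 1 (Mixing matrix).** $W$ is nonnegative and doubly stochastic. We set $\lambda=\|W-P_m\|_2$, where all entries of $P_m$ equal $1/m$.

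The general algorithm is Local-DSGDA. Taking $W=P_m$ gives Local-SGDA, and taking $K=1$ gives Decentralized-SGDA.

Zhu et al. (2024) omit $\Pi$, so their analysis presumes that the iterates stay in $\Theta$. We call the projection *inactive* if $z-\eta_sg_i(z;\xi)\in\Theta$ for all $z\in\Theta$ and all $s,i,\xi$. We put $\iota=0$ in that case and $\iota=1$ otherwise.

### 3.2 Generalization Gap

For $u=(u_x,u_y)\in\Theta$, let $H(z,u)=F(x,u_y)-F(u_x,y)$.

**Definition 1 (PD risks and gaps).** The weak and strong PD population risks of a random model $z$ are
$$\Delta^{\rm w}(z)=\sup_u\mathbb EH(z,u),\qquad\Delta^{\rm s}(z)=\mathbb E\sup_uH(z,u).$$
Replacing $F$ by $F_{\mathcal S}$ defines $H_{\mathcal S}$, $\Delta^{\rm w}_{\mathcal S}$ and $\Delta^{\rm s}_{\mathcal S}$. The generalization gaps are $\zeta^{\rm w}=\Delta^{\rm w}-\Delta^{\rm w}_{\mathcal S}$ and $\zeta^{\rm s}=\Delta^{\rm s}-\Delta^{\rm s}_{\mathcal S}$.

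The strong risk dominates both the weak risk and the excess primal risk.

### 3.3 Algorithmic Stability

For $a=(i,l)$, let $\mathcal S^{(a)}$ be $\mathcal S$ with $\xi_a$ replaced by an independent copy.

**Definition 2 (Argument stability).** For $p=1,2$, with the same internal randomness in both runs,
$$\epsilon_p=\max_a\big(\mathbb E\|\mathcal A(\mathcal S)-\mathcal A(\mathcal S^{(a)})\|^p\big)^{1/p}.$$

Only one sample in the whole network changes here, whereas Zhu et al. (2024) change one at every agent. Remark 2 converts between the two notions.

### 3.4 Assumptions and Notations

The following are required on $\Theta$, for every $i$ and $\xi$.

**Assumption 2 (Lipschitz continuity).** $f_i(\cdot;\xi)$ is differentiable and $\|g_i(z;\xi)\|\le G$.

**Assumption 3 (Convexity-concavity).** $f_i(\cdot;\xi)$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$, with $\mu\ge0$.

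**Assumption 4 (Smoothness).** $g_i(\cdot;\xi)$ is $L$-Lipschitz, with $L\ge\mu$ and $L>0$.

Let $V=(\nabla_xF,-\nabla_yF)$, and define $V_{\mathcal S}$ likewise. For $\mu>0$, let $z_{\mathcal S}$ be the unique saddle point of $F_{\mathcal S}$, and put
$$\kappa=\frac L\mu,\qquad\psi(\kappa,N)=\frac1N+\min\Big\{\frac{\kappa^2}{N^2},\frac1{N^{2/3}}\Big\}.$$
The letters $c$ and $C$ denote positive universal constants.

## 4 Theoretical Results

Section 4.1 applies to arbitrary algorithms and is proved in Appendix B. Section 4.2 gives the SC-SC upper and lower bounds, proved in Appendices C and D. Section 4.3 treats the C-C case, proved in Appendix E.

### 4.1 Connection in Distributed Setting

**Theorem 1 (Connection).** Let Assumptions 2 and 3 hold, and let an algorithm return a point of $\Theta$.

(i) $\zeta^{\rm w}\le\sqrt2G\epsilon_1$.

(ii) If $\mu>0$, then $\zeta^{\rm s}\le\sqrt2G\epsilon_1+2\,(G^4\epsilon_1^2/\mu)^{1/3}$.

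(iii) Let Assumption 4 also hold. Suppose the output is a fixed convex combination $\sum_sw_sz^s$ of random points of $\Theta$, each with mean-square stability at most $\epsilon_2$. Define
$$\mathcal R=\sup_{u\in\Theta}\sum_sw_s\Big[\langle V_{\mathcal S}(z^s),z^s-u\rangle-\frac\mu4\|z^s-u\|^2\Big],\qquad\Gamma=\frac G{\sqrt N}+2\sqrt2L\epsilon_2.$$
Then $\Delta^{\rm s}_{\mathcal S}\le\mathbb E\mathcal R$ and $\Delta^{\rm s}\le\mathbb E\mathcal R+\min\{\Gamma^2/\mu,\ D\Gamma\}$, where $\Gamma^2/0=\infty$.

**Remark 1.** Part (i) is the standard argument. The factor $\kappa$ in earlier strong bounds is the Lipschitz constant of the exact best response. Part (ii) uses an approximate response instead, and part (iii) avoids best responses altogether.

### 4.2 Strongly-Convex-Strongly-Concave Case

**Theorem 2 (Argument stability).** Under Assumptions 1–4, the following hold for every $\bar z^s$ and for $\tilde z$, for all $T$, $K$ and $W$.

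(i) If $\mu>0$ and all $\eta_s\le\mu/L^2$, then
$$\epsilon_1\le\frac{4G}{\mu N},\qquad\epsilon_2\le\frac{4G}{\mu N}+\frac{3G}{L\sqrt{mN}}.$$

(ii) If $\mu>0$ and the learning rates are arbitrary, then $\epsilon_1\le\frac{2G}{\mu N}\exp\big(\frac{L^2}2\sum_s\eta_s^2\big)$.

(iii) If $\mu\ge0$ and $\eta_s=\eta\le1/(L\sqrt J)$, then $\epsilon_2\le\frac{4G\eta J}N+\frac{4G}{L\sqrt{mN}}$.

The same bounds hold for any two fixed datasets differing in one sample.

**Remark 2.** By the triangle inequality, changing one sample at every agent multiplies these bounds by at most $m$. Zhu et al. (2024) use the rate $(k+1)^{-\alpha}t^{-1}$ at local step $k$ of round $t$, with $\alpha>1/2$. This schedule is square summable, so part (ii) gives $O(1/n)$ uniformly in $T$, $K$ and $W$, with a constant exponential in $L^2$.

Their Lemma 2(ii) asserts that a step contracts whenever $\eta\le2/(L+\mu)$. We do not use it, because it fails for $\kappa\ge2$. For the loss $\frac\mu2x^2+\sqrt{L^2-\mu^2}\,xy-\frac\mu2y^2$, a step multiplies distances by exactly $(1-2\mu\eta+L^2\eta^2)^{1/2}$, which exceeds one once $\eta>2\mu/L^2$.

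**Theorem 3 (PD population risk).** Let Assumptions 1–4 hold with $\mu>0$ and $\lambda<1$. Choose
$$s_0=48\kappa^2,\qquad\eta_s=\frac{24}{\mu(s+s_0)},\qquad w_s\propto(s+s_0)^2,$$
and put
$$\mathcal E=\frac1{mTK}+\frac{\kappa^2}{(1-\lambda)^2T^2}+\frac{\kappa^6}{(TK)^3}+\frac\iota{(1-\lambda)T}.$$
Then
$$\Delta^{\rm w}(\tilde z)\le\frac{CG^2}\mu\Big(\frac1N+\mathcal E\Big),\qquad\Delta^{\rm s}(\tilde z)\le\frac{CG^2}\mu\big(\psi(\kappa,N)+\mathcal E\big).$$
The empirical saddle point $z_{\mathcal S}$ satisfies both bounds with $\mathcal E=0$.

**Remark 3.** The network and the local steps appear only in the optimization error $\mathcal E$, which never increases with $K$. For fixed $G,\mu,L$ and inactive projection, the strong risk has the following orders.

- ***Local-DSGDA:*** $\frac1{mn}+\frac1{mTK}+\frac1{(1-\lambda)^2T^2}$.
- ***Local-SGDA*** ($\lambda=0$): $\frac1{mn}+\frac1{mTK}+\frac1{T^2}$. This is $O(\frac1{mn})$ once $T\ge\sqrt{mn}$ and $TK\ge n$.
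- ***Decentralized-SGDA*** ($K=1$): $\frac1{mn}+\frac1{mT}+\frac1{(1-\lambda)^2T^2}$. The bound of Zhu et al. (2023) is $\frac1n+\frac1{(1-\lambda)\sqrt T}$.

**Theorem 4 (Lower bound).** For all $m,n\ge1$, $G>0$ and $L\ge\mu>0$, there is a problem satisfying Assumptions 2–4 such that
$$\Delta^{\rm s}(z_{\mathcal S})\ge\frac{cG^2}\mu\,\psi(\kappa,N).$$
All agents have the same loss and distribution, and the projection is inactive for learning rates at most $1/\mu$. On this problem the output in Theorem 3 satisfies
$$\Delta^{\rm s}(\tilde z)\ge\zeta^{\rm s}(\tilde z)\ge\frac{G^2}\mu\big(c\,\psi(\kappa,N)-C\sqrt{\mathcal E}\big).$$

**Remark 4.** As $T\to\infty$, the worst-case strong risk, in units of $G^2/\mu$, therefore has three regimes.

| Range of $\kappa$ | $\kappa\le N^{1/2}$ | $N^{1/2}\le\kappa\le N^{2/3}$ | $\kappa\ge N^{2/3}$ |
|---|---|---|---|
| Exact order | $1/N$ | $\kappa^2/N^2$ | $N^{-2/3}$ |

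At $\kappa=\sqrt N$, for example, the bound $\kappa/N$ of Zhang et al. (2021) is $N^{-1/2}$, while the true order is $N^{-1}$.

Since $z_{\mathcal S}$ has $\epsilon_1\le2G/(\mu N)$, the last regime shows that the exponent $2/3$ in Theorem 1(ii) is optimal. It also shows that solving (2) exactly can be polynomially worse than the one-pass method of Yan et al. (2020). Strongly convex minimization has no such effect, because there the empirical minimizer attains $O(G^2/(\mu N))$ without smoothness (Shalev-Shwartz et al., 2010).

### 4.3 Convex-Concave Case

**Theorem 5 (Strong PD population risk).** Let Assumptions 1–4 hold with $\mu=0$ and $\lambda<1$. Take $T\ge N/(1-\lambda)$, $w_s=1/J$ and $\eta_s=\frac{D\sqrt N}{(G+LD)J}$. Then, for every $K$,
$$\Delta^{\rm s}(\tilde z)\le C\,\frac{GD+LD^2}{\sqrt{mn}}.$$

**Remark 5.** The C-C bounds of Zhu et al. (2024) concern the weak risk and do not improve with $m$. Theorem 5 controls the strong risk without adding a regularizer.

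## 5 Conclusion

**What does the network cost?** In the SC-SC case, topology and local steps affect how quickly the statistical rate is reached. The rate itself depends on the data only through the total sample size $mn$.

**What does conditioning cost?** At convergence it costs nothing in the weak risk. In the strong risk it costs a factor of order $1+\min\{\kappa^2/N,N^{1/3}\}$.

Our bounds are in expectation, and we do not claim that $\mathcal E$ is optimal. The hard instances have very large dimension, so better rates may hold in low dimension. The nonconvex cases of Zhu et al. (2024) are not treated here.

## Appendix A. Preliminary

### A.1 Technical Tools

By Assumption 3, the operators $g_i(\cdot;\xi)$, $V$ and $V_{\mathcal S}$ are $\mu$-strongly monotone. Hence $D\le2G/\mu$ when $\mu>0$. The function $H(\cdot,u)$ is convex and $\sqrt2G$-Lipschitz, and
$$H(z,u)\le\langle V(z),z-u\rangle-\tfrac\mu2\|z-u\|^2.\tag{3}$$
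The same holds for $H_{\mathcal S}$ and $V_{\mathcal S}$.

Expanding the square shows that $z\mapsto\Pi(z-\eta_sg_i(z;\xi))$ has Lipschitz constant
$$q_s=(1-2\mu\eta_s+L^2\eta_s^2)^{1/2}\le1-\mu\eta_s+L^2\eta_s^2/2.\tag{4}$$

Finally, $z_{\mathcal S}$ is characterized by
$$\langle V_{\mathcal S}(z_{\mathcal S}),z_{\mathcal S}-u\rangle\le0\quad\text{for all }u\in\Theta.\tag{5}$$

### A.2 Important Lemmas

Let $\rho_s=(\frac1m\sum_i\|z_i^s-\bar z^s\|^2)^{1/2}$. For $\lambda<1$, let $\tau=K/(1-\lambda)$.

**Lemma 1 (Consensus).** For a constant learning rate, and for the rates of Theorem 3, $\rho_s\le3G\tau\eta_s$.

*Proof.* Local update $r$ moves each agent by at most $G\eta_r$, so it increases $\rho$ by at most $G\eta_r$. A communication multiplies $\rho$ by at most $\lambda$, because $(I-P_m)W=(W-P_m)(I-P_m)$.

Any $j$ consecutive steps contain at least $\lfloor j/K\rfloor$ communications. The sequence $(\lambda^{\lfloor j/K\rfloor})_{j\ge0}$, with $0^0=1$, is nonincreasing and sums to $\tau$. Its $j$-th term is thus at most $\tau/(j+1)$. Since the learning rates are nonincreasing, for all $r\le s$,
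$$\rho_s\le\frac{\tau\rho_r}{s-r+1}+G\tau\eta_r.$$

For a constant rate, take $r=1$ and use $\rho_1=0$. For Theorem 3, take $r=\max\{1,\lceil(s-s_0)/2\rceil\}$, so that $\eta_r\le2\eta_s$. If $r=1$, the first term vanishes. Otherwise $s-r+1\ge(s+s_0)/2$ and $\rho_r\le2G/\mu$, so the first term is at most $G\tau\eta_s/6$. ∎

**Lemma 2 (Operator generalization).** Under Assumptions 2 and 4, if $z\in\Theta$ has mean-square stability at most $\epsilon_2$, then $\mathbb E\|V(z)-V_{\mathcal S}(z)\|^2\le\Gamma^2$.

*Proof.* In this proof, norms and inner products are in $L^2$ of all the randomness. Let $\mathbb E_a$ average over $\xi_a$ alone, and put $\partial_a=I-\mathbb E_a$. These operators are commuting orthogonal projections. Also $\mathbb E_az\in\Theta$ and $\|\partial_az\|\le\epsilon_2/\sqrt2$.

For $a=(i,l)$, the map $\varphi_a(v)=g_i(v;\xi_a)-\mathbb E_{\xi\sim\mathcal D_i}g_i(v;\xi)$ is $2L$-Lipschitz. Set $h_a=\varphi_a(\mathbb E_az)$. Since $V_{\mathcal S}(z)-V(z)=\frac1N\sum_a\varphi_a(z)$,
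$$\Big\|V_{\mathcal S}(z)-V(z)-\frac1N\sum_ah_a\Big\|\le\sqrt2L\epsilon_2.$$

The point $\mathbb E_az$ does not depend on $\xi_a$, so $\partial_ah_a=h_a$ and $\|h_a\|\le G$. For $b\ne a$, the variable $\varphi_a(\mathbb E_a\mathbb E_bz)$ does not depend on $\xi_b$. Hence
$$\|\partial_bh_a\|\le\|h_a-\varphi_a(\mathbb E_a\mathbb E_bz)\|\le2L\|\mathbb E_a\partial_bz\|\le\sqrt2L\epsilon_2.$$
It follows that
$$\langle h_a,h_b\rangle=\langle\partial_ah_a,\partial_bh_b\rangle=\langle\partial_bh_a,\partial_ah_b\rangle\le2L^2\epsilon_2^2.$$
Thus $\|\frac1N\sum_ah_a\|^2\le G^2/N+2L^2\epsilon_2^2$, and the triangle inequality finishes the proof. ∎

## Appendix B. Proof of the Connection

*Proof of Theorem 1.* Let $z$ and $z^{(a)}$ be the outputs on $\mathcal S$ and $\mathcal S^{(a)}$. For a deterministic $\ell$-Lipschitz map $u:\Theta\to\Theta$, the function
$$h_i(z;\xi)=f_i(x,u_y(z);\xi)-f_i(u_x(z),y;\xi)$$
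is $\sqrt2G(1+\ell)$-Lipschitz in $z$. The output $z^{(a)}$ has the law of $z$ and is independent of $\xi_a$. Therefore
$$\mathbb E\big[H(z,u(z))-H_{\mathcal S}(z,u(z))\big]=\frac1N\sum_{a=(i,l)}\mathbb E\big[h_i(z^{(a)};\xi_a)-h_i(z;\xi_a)\big]\le\sqrt2G(1+\ell)\epsilon_1.\tag{6}$$

***Part (i).*** Apply (6) to constant maps and take the supremum.

***Part (ii).*** Fix $\gamma>0$. For $x\in\Theta_x$, let $(p,b)=(p(x),b(x))$ be the saddle point on $\Theta$ of
$$(p,b)\mapsto F(p,b)+\tfrac\gamma2\|p-x\|^2.$$
The two saddle inequalities and Assumption 2 give, for every $v\in\Theta_y$,
$$F(x,b)\ge F(p,b)+\tfrac\gamma2\|p-x\|^2\ge F(p,v)+\tfrac\gamma2\|p-x\|^2\ge F(x,v)-\frac{G^2}{2\gamma}.$$
So $b(x)$ is an approximate best response to $x$.

Let $(p',b')$ correspond to $x'$. Adding the two optimality conditions and using strong monotonicity of $V$ gives
$$\mu\|b-b'\|^2+\gamma\|p-p'\|^2\le\gamma\langle x-x',p-p'\rangle\le\gamma\|p-p'\|^2+\tfrac\gamma4\|x-x'\|^2.$$
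Hence $b$ is $\ell$-Lipschitz with $\ell=\frac12\sqrt{\gamma/\mu}$.

Construct a response to $y$ symmetrically. Together the two responses form an $\ell$-Lipschitz map $u$ with $\sup_vH(z,v)\le H(z,u(z))+G^2/\gamma$. By (6),
$$\zeta^{\rm s}\le\sqrt2G\epsilon_1+G\epsilon_1\sqrt{\frac\gamma{2\mu}}+\frac{G^2}\gamma.$$
Take $\gamma=(G^2\mu/\epsilon_1^2)^{1/3}$, or let $\gamma\to\infty$ if $\epsilon_1=0$.

***Part (iii).*** Convexity and (3) give $\sup_uH_{\mathcal S}(z,u)\le\mathcal R$. With $e_s=V(z^s)-V_{\mathcal S}(z^s)$, they also give
$$H(z,u)\le\mathcal R+\sum_sw_s\Big[\langle e_s,z^s-u\rangle-\tfrac\mu4\|z^s-u\|^2\Big].$$
Each bracket is at most $\min\{\|e_s\|^2/\mu,\ D\|e_s\|\}$, whatever $u$ is. Take the supremum over $u$, then the expectation, and apply Lemma 2. ∎

## Appendix C. Proof in the Strongly-Convex-Strongly-Concave Case

### C.1 Proof of Stability

*Proof of Theorem 2.* Let two datasets differ only at position $(i,l)$, and mark the second run with dots. Put $\delta_s=\frac1m\sum_h\|z_h^s-\dot z_h^s\|$. This bounds the distance between the two network averages.

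Communication does not increase $\delta_s$, because $W$ is nonnegative and its columns sum to one. By (4),
$$\delta_{s+1}\le q_s\delta_s+\frac{2G\eta_s}m\mathbf 1\{j_s(i)=l\}.$$
For fixed $s$, let $\alpha_r=\eta_r\prod_{r<r'<s}q_{r'}$ and $U_s=\sum_{r<s}\alpha_r$. The indicators are independent with mean $1/n$, so
$$\mathbb E\delta_s\le\frac{2G}NU_s,\qquad\mathbb E\delta_s^2\le\frac{4G^2}{N^2}U_s^2+\frac{4G^2}{mN}\sum_{r<s}\alpha_r^2.$$
Note that $U_1=0$ and $U_{s+1}=q_sU_s+\eta_s$.

(i) Here $q_s\le1-\mu\eta_s/2$, so $U_s\le2/\mu$ by induction. Since $\alpha_r\le\mu/L^2$, we get $\sum_r\alpha_r^2\le2/L^2$.

(ii) By (4), $q_s+\mu\eta_s\le1+L^2\eta_s^2/2$. Induction gives $U_s\le\mu^{-1}\prod_{r<s}(1+L^2\eta_r^2/2)$.

(iii) Here $\alpha_r\le\eta\exp(L^2\eta^2J/2)\le2\eta$.

Substituting proves the bounds for $\bar z^s$. Minkowski's inequality transfers them to $\tilde z$. ∎

### C.2 Proof of Optimization Error

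**Lemma 3.** In the setting of Theorem 3, form $\mathcal R$ from the points $\bar z^s$. For every fixed dataset,
$$\mathbb E\mathcal R\le CG^2\mathcal E/\mu,\qquad\mathbb E\|\tilde z-z_{\mathcal S}\|^2\le CG^2\mathcal E/\mu^2.$$

*Proof.* **One step.** Let $g_i^s=g_i(z_i^s;\xi_{i,j_s(i)})$, and let $\bar g^s$ be its average over the agents. Put $P_s=\|\bar z^s-u\|^2+\iota\rho_s^2$. For all $u\in\Theta$,
$$\langle\bar g^s,\bar z^s-u\rangle\le\frac{P_s-P_{s+1}}{2\eta_s}+r_s,\qquad r_s=\begin{cases}\eta_s\|\bar g^s\|^2/2,&\iota=0,\\G\rho_s+\eta_sG^2/2,&\iota=1.\end{cases}\tag{7}$$

For $\iota=0$, this follows from $\bar z^{s+1}=\bar z^s-\eta_s\bar g^s$. For $\iota=1$, we have $P_s=\frac1m\sum_i\|z_i^s-u\|^2$, which neither projection nor communication increases. Hence
$$P_{s+1}\le P_s-\frac{2\eta_s}m\sum_i\langle g_i^s,z_i^s-u\rangle+\eta_s^2G^2.$$
Replacing $z_i^s$ by $\bar z^s$ changes the averaged inner product by at most $G\rho_s$, which gives (7). This second version is valid whether or not the projection is active.

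Next write
$$V_{\mathcal S}(\bar z^s)=\bar g^s+\nu_s+\beta_s,\qquad\nu_s=\mathbb E[\bar g^s\mid\text{past}]-\bar g^s.\tag{8}$$
The $\nu_s$ are martingale differences. Independence across agents gives $\mathbb E\|\nu_s\|^2\le G^2/m$, and smoothness gives $\|\beta_s\|\le L\rho_s$.

**Summation.** Let $\Omega=\sum_{s\le J}(s+s_0)^2\ge J(J+s_0)^2/3$. Then
$$\sum_sw_s^2\le\frac3J,\quad\sum_sw_s\eta_s\le\frac C{\mu J},\quad\sum_sw_s\eta_s^2\le\frac C{\mu^2J^2},\quad\frac{s_0^3}\Omega\le\frac{C\kappa^6}{J^3}.\tag{9}$$
Since $w_s/(2\eta_s)=\mu(s+s_0)^3/(48\Omega)$, summation by parts gives
$$\sum_sw_s\frac{P_s-P_{s+1}}{2\eta_s}\le\frac{\mu s_0^3D^2}{48\Omega}+\frac\mu{16}\sum_sw_sP_s.$$
Also $\langle\beta_s,\bar z^s-u\rangle\le\frac\mu{16}\|\bar z^s-u\|^2+4L^2\rho_s^2/\mu$. Combining these with (7) and (8), we obtain, simultaneously for all $u$,
$$\sum_sw_s\Big[\langle V_{\mathcal S}(\bar z^s),\bar z^s-u\rangle-\frac\mu8\|\bar z^s-u\|^2\Big]\le A+\sum_sw_s\langle\nu_s,\bar z^s-u\rangle,\tag{10}$$
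where
$$A=\frac{\mu s_0^3D^2}{48\Omega}+\sum_sw_s\Big(\frac{5L^2}\mu\rho_s^2+r_s\Big).$$

**Distance to $z_{\mathcal S}$.** Let $B=\sum_sw_s\mathbb E\|\bar z^s-z_{\mathcal S}\|^2$. If $\iota=0$, then $z_{\mathcal S}-\eta_1V_{\mathcal S}(z_{\mathcal S})$ is an average of points of $\Theta$, so (5) forces $V_{\mathcal S}(z_{\mathcal S})=0$. Then (8) and $\eta_sL^2\le\mu/2$ give
$$\mathbb Er_s\le\frac{\eta_sG^2}{2m}+\frac\mu2\mathbb E\rho_s^2+\frac\mu2\mathbb E\|\bar z^s-z_{\mathcal S}\|^2.$$
Now use Lemma 1, (9), $D\le2G/\mu$ and $\tau/J=1/((1-\lambda)T)$. For either value of $\iota$, they yield
$$\mathbb EA\le CG^2\mathcal E/\mu+\mu B/2.$$
Taking $u=z_{\mathcal S}$ in (10), strong monotonicity and (5) give $\frac78\mu B\le\mathbb EA$. Hence both $\mu B$ and $\mathbb EA$ are at most $CG^2\mathcal E/\mu$. Jensen's inequality gives the second claim.

**The supremum over $u$.** With $\bar\nu=\sum_sw_s\nu_s$, the last sum in (10) equals $\sum_sw_s\langle\nu_s,\bar z^s-z_{\mathcal S}\rangle+\langle\bar\nu,z_{\mathcal S}-u\rangle$. The first part has mean zero and does not involve $u$. By Young's and Jensen's inequalities,
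$$\langle\bar\nu,z_{\mathcal S}-u\rangle\le\frac4\mu\|\bar\nu\|^2+\frac\mu8\|z_{\mathcal S}-\tilde z\|^2+\frac\mu8\sum_sw_s\|\bar z^s-u\|^2.$$
Move the last term to the left of (10), take the supremum, and then take the expectation. This gives
$$\mathbb E\mathcal R\le\mathbb EA+\frac{\mu B}8+\frac{12G^2}{\mu mJ}\le\frac{CG^2\mathcal E}{\mu}.\qquad∎$$

### C.3 Proof of Population Risk

*Proof of Theorem 3.* Theorem 1(iii) and Lemma 3 give $\Delta^{\rm w}_{\mathcal S}\le\Delta^{\rm s}_{\mathcal S}\le CG^2\mathcal E/\mu$. Theorem 2(i) gives
$$\epsilon_1\le\frac{4G}{\mu N},\qquad\Gamma^2\le CG^2\Big(\frac1N+\frac{\kappa^2}{N^2}\Big).$$
The weak bound follows from Theorem 1(i). Parts (ii) and (iii) give, respectively,
$$\Delta^{\rm s}\le\frac{CG^2}\mu\big(N^{-2/3}+\mathcal E\big),\qquad\Delta^{\rm s}\le\frac{CG^2}\mu\Big(\frac1N+\frac{\kappa^2}{N^2}+\mathcal E\Big).$$
The smaller of the two gives the strong bound.

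For the empirical saddle point, let $z=z_{\mathcal S}$ and $z'=z_{\mathcal S^{(a)}}$. Strong monotonicity and (5) give
$$\mu\|z-z'\|^2\le\langle V_{\mathcal S^{(a)}}(z')-V_{\mathcal S}(z'),z-z'\rangle\le\frac{2G}N\|z-z'\|.$$
So $\epsilon_1\le\epsilon_2\le2G/(\mu N)$. For the single point $z_{\mathcal S}$, (5) gives $\mathcal R\le0$, and the same argument applies. ∎

## Appendix D. Proof of the Lower Bound

We build a game with one coordinate for each set of fewer than $k$ possible samples. Its empirical saddle point spreads over the subsets of the training set. Along that direction a sample-dependent coupling offsets a fixed coupling. On a fresh sample the first coupling vanishes, and the maximizing player can exploit the second.

### D.1 A Truncated Inner Product

**Lemma 4.** There is a universal constant $c_1$ such that, in every dimension, some convex-concave function $\phi(p,q)$ on the whole space has these properties:

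- $\|\nabla\phi\|\le c_1$, and $\nabla\phi$ is $c_1$-Lipschitz.
- If $\|p\|,\|q\|\le1$, then $\phi(p,q)=\langle p,q\rangle$ and $\nabla\phi(p,q)=(q,p)$.

*Proof.* Fix a smooth function $\omega$ with $\omega=1$ on $[0,4]$ and $\omega(t)=t^{-1/2}$ for $t\ge9$. Let $\chi(p)=\omega(\|p\|^2)p$. Its derivatives are
$$\chi'(p)h=\omega h+2\omega'\langle p,h\rangle p,\qquad\chi''(p)[h,h]=4\omega'\langle p,h\rangle h+2\omega'\|h\|^2p+4\omega''\langle p,h\rangle^2p.$$
So, for a universal $c_0$, we have $\|\chi\|,\|\chi'\|\le c_0$ and $\|\chi''(p)[h,h]\|\le c_0\|h\|^2/\|p\|^2$. Moreover $\chi''(p)=0$ for $\|p\|\le2$.

Let $\theta(p)=\|p\|-1-\ln\|p\|$ for $\|p\|\ge1$, and $\theta(p)=0$ otherwise. This function is $C^1$, with $\|\nabla\theta\|\le1$. Outside the unit ball its Hessian has radial eigenvalue $\|p\|^{-2}$ and tangential eigenvalue $(\|p\|-1)\|p\|^{-2}$. Both lie in $[0,1]$, and both are at least $\|p\|^{-2}$ when $\|p\|\ge2$.

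Set
$$\phi(p,q)=\langle\chi(p),\chi(q)\rangle+c_0^2\theta(p)-c_0^2\theta(q).$$
Off the unit spheres, its Hessian in $p$ is positive semidefinite and its Hessian in $q$ is negative semidefinite. Since $\phi$ is $C^1$ and a line meets a sphere at most twice, $\phi$ is convex-concave. The remaining properties follow from the formula and the bounds above. ∎

### D.2 The Hard Instance

**Lemma 5.** For every integer $k$ with $6\le k\le N^{1/3}$, there is a problem with $\mu=1$, $G\le C$ and $L\le c_3\sqrt{kN}$ such that $\Delta^{\rm s}(z_{\mathcal S})\ge ck/N$. Here $c_3\ge1$ is universal. All agents have the same loss and distribution, and the projection is inactive for learning rates at most $1$.

*Proof.* **Step 1: coefficients.** Put $\Lambda=7\sqrt{kN}$ and $\delta=1/\Lambda$. Since $k^3\le N$, we have $4k\delta\le k^2\delta\le1/7$.

Let $a_j=(j+1)^{-1/4}$ and $R_j=\sum_{l=j}^{k-1}a_l^2$, so that $R_k=0$ and $R_0\le2\sqrt k$. For $0\le j<k$, define
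$$d_j=1+\frac{2R_{j+1}}{a_j^2},\qquad b_j=\frac{2R_{j+1}}{a_ja_{j+1}},\qquad\sigma_j=\frac{\sqrt{(j+1)(N-j)}}N.$$
Then $d_j\le2R_j/a_j^2\le4k$. Also $b_j\le4\cdot2^{1/4}\sqrt{k(j+1)}$ and $\sigma_j\ge\sqrt{(j+1)/(2N)}$, so $b_j/\sigma_j\le\Lambda$.

**Step 2: the loss.** Choose an integer $M\ge N^2$ so large that $c_1N/M\le k\delta/12$. Let $\xi$ be uniform on $\{1,\dots,M\}$.

Both $x$ and $y$ lie in the space with orthonormal basis $e_A$, indexed by the sets $A\subseteq\{1,\dots,M\}$ with $|A|<k$. Define linear maps by
$$Qe_A=d_{|A|}e_A,\qquad B_\xi e_A=\begin{cases}(b_{|A|}/\sigma_{|A|})\,e_{A\cup\{\xi\}},&\xi\notin A\text{ and }|A|\le k-2,\\0,&\text{otherwise.}\end{cases}$$
We have $\|Q\|\le4k\le\Lambda$. Since $B_\xi$ sends distinct basis vectors to orthogonal vectors, $\|B_\xi\|\le\Lambda$. The loss is
$$f(x,y;\xi)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+h(x,y;\xi),$$
$$h(x,y;\xi)=\delta\,\phi(\Lambda x,Qy)+\delta\,\phi(\Lambda x,-B_\xi^\top y)-2\delta\sqrt{R_0}\,\langle y,e_\emptyset\rangle.$$

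By Lemma 4, $h$ is convex-concave, $\|\nabla h\|\le c_2:=2c_1+1$, and $\nabla h$ is $2c_1\Lambda$-Lipschitz. Let $\Theta_x$ and $\Theta_y$ be the balls of radius $c_2$ about the origin. Then Assumptions 2–4 hold with $\mu=1$, $G=3c_2$ and $L=1+2c_1\Lambda$.

A step sends $x$ to $(1-\eta)x-\eta\nabla_xh$ and $y$ to $(1-\eta)y+\eta\nabla_yh$. So the projection is inactive for $\eta\le1$.

**Step 3: the empirical saddle point.** With probability at least $1-\binom N2/M\ge\frac12$, the $N$ samples are distinct. Work on this event and regard $\mathcal S$ as a set. Put
$$\bar B=\frac1N\sum_{\xi\in\mathcal S}B_\xi,\qquad v_j=\binom Nj^{-1/2}\sum_{A\subseteq\mathcal S,\ |A|=j}e_A,\qquad v=R_0^{-1/2}\sum_{j<k}a_jv_j.$$
The $v_j$ are orthonormal, and $\|v\|=1$.

Inside $\mathcal S$, a set of size $j+1$ has $j+1$ subsets of size $j$, and a set of size $j$ has $N-j$ supersets of size $j+1$. Together with $\binom N{j+1}/\binom Nj=\frac{N-j}{j+1}$, this gives
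$$\bar Bv_j=b_jv_{j+1},\qquad\bar B^\top v_{j+1}=b_jv_j\qquad(0\le j\le k-2).$$
Moreover $\bar Bv_{k-1}=0$ and $\bar B^\top v_0=0$.

By definition of the coefficients, $b_{k-1}=0$ and
$$d_ja_j-b_ja_{j+1}=a_j,\qquad d_ja_j-b_{j-1}a_{j-1}=-a_j\ \ (j\ge1),\qquad d_0a_0=2R_0-1.$$
These identities say that
$$(Q-\bar B)^\top v=v,\qquad(Q-\bar B)v=-v+2\sqrt{R_0}\,e_\emptyset.\tag{11}$$

At $(x,y)=(\delta v,-\delta v)$, every argument of $\phi$ has norm at most one. Lemma 4 and (11) therefore give
$$\nabla_xF_{\mathcal S}=x+(Q-\bar B)^\top y=0,\qquad\nabla_yF_{\mathcal S}=-y+(Q-\bar B)x-2\delta\sqrt{R_0}\,e_\emptyset=0.$$
Hence $z_{\mathcal S}=(x,y)=(\delta v,-\delta v)$.

**Step 4: the population gap.** First,
$$\langle v,Qv\rangle=\frac1{R_0}\sum_{j<k}(a_j^2+2R_{j+1})=\frac1{R_0}\sum_{j<k}(2j+1)a_j^2\ge\frac1{2\sqrt k}\sum_{l=1}^k\sqrt l\ge\frac k3.$$

Let $t=k\delta/12$ and $y'=y+tv\in\Theta_y$. Since $\|Qy'\|\le4k\max\{t,\delta\}\le1$, the first $\phi$-term is bilinear at both $(x,y)$ and $(x,y')$. Move from $y$ to $y'$, and set the second $\phi$-term aside. Using $\langle v,e_\emptyset\rangle=R_0^{-1/2}$ and $k\ge6$, the remaining terms of $f$ change by
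$$\Big(t\delta-\frac{t^2}2\Big)+t\delta\langle v,Qv\rangle-2t\delta\ \ge\ \frac{tk\delta}6-\frac{t^2}2.$$

If $\xi\notin\mathcal S$, then $B_\xi^\top v=0$, because $v$ is supported on subsets of $\mathcal S$. The second $\phi$-term then does not change. If $\xi\in\mathcal S$, it changes by at most $c_1t$ in absolute value. A fresh sample lies in $\mathcal S$ with probability $N/M$. Testing with $u=(x,y')$, we conclude that
$$\sup_uH(z_{\mathcal S},u)\ge F(x,y')-F(x,y)\ge\frac{tk\delta}6-\frac{t^2}2-\frac{c_1tN}M\ge\frac{t^2}2=\frac k{288\cdot49\,N}.$$
The supremum is nonnegative for every dataset, so taking expectations proves the lemma. ∎

### D.3 Proof of Theorem 4

Let $k_*=\min\{\kappa^2/(c_3^2N),\ N^{1/3}\}$. Then $\psi(\kappa,N)\le(1+c_3^2k_*)/N$.

If $k_*\ge6$, apply Lemma 5 with $k=\lfloor k_*\rfloor$. The resulting problem has smoothness at most $\kappa$ and risk at least $c\psi$.

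If $k_*<6$, then $\psi\le C/N$. Take $f=\frac12x^2-\xi x-\frac12y^2$ on $[-1,1]^2$, with $\xi$ a uniform random sign. This loss has curvature and smoothness $1$, and the projection is inactive for $\eta\le1$. Here $z_{\mathcal S}=(\frac1N\sum_a\xi_a,0)$, and $\Delta^{\rm s}(z_{\mathcal S})=1/(2N)$.

In both cases the gradients are bounded by a universal constant $G_0$. Set $r=G/(\mu G_0)$ and replace $f(z;\xi)$ by $\mu r^2f(z/r;\xi)$ on $r\Theta$. The new problem satisfies Assumptions 2–4 with the prescribed $G,\mu,L$, and its projection is inactive for $\eta\le1/\mu$. Its risk is multiplied by $G^2/(\mu G_0^2)$. This proves the first claim.

The functions $\sup_uH(\cdot,u)$ and $\sup_uH_{\mathcal S}(\cdot,u)$ are $\sqrt2G$-Lipschitz. The second is nonnegative and vanishes at $z_{\mathcal S}$. Thus
$$\Delta^{\rm s}(\tilde z)\ge\zeta^{\rm s}(\tilde z)\ge\Delta^{\rm s}(z_{\mathcal S})-2\sqrt2G\,\mathbb E\|\tilde z-z_{\mathcal S}\|,$$
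and Lemma 3 gives the second claim. ∎

## Appendix E. Proof in the Convex-Concave Case

*Proof of Theorem 5.* Average the $\iota=1$ version of (7) over $s$, and use (8) and Lemma 1. This gives
$$\mathcal R\le\frac{D^2}{2\eta J}+C(G+LD)G\tau\eta+\frac1J\sum_s\langle\nu_s,\bar z^s-z^1\rangle+D\Big\|\frac1J\sum_s\nu_s\Big\|.$$
The third term has mean zero, and the fourth has mean at most $GD/\sqrt{mJ}$.

Since $J\ge N$, we have $\eta\le1/(L\sqrt J)$. Theorems 1(iii) and 2(iii) now yield
$$\Delta^{\rm s}(\tilde z)\le C\Big(\frac{D^2}{\eta J}+(G+LD)G\tau\eta+\frac{GD}{\sqrt{mJ}}+\frac{GD}{\sqrt N}+\frac{LDG\eta J}N\Big).$$
With the stated $\eta$, the first term equals $(GD+LD^2)/\sqrt N$. The second equals $GD\sqrt N/((1-\lambda)T)$, which is at most $GD/\sqrt N$. Each remaining term is also at most $GD/\sqrt N$. ∎
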